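\documentclass[10pt]{article}

\usepackage{fullpage,amsmath}

\begin{document}

\title{A short proof of the characterization of the exponential distribution by consecutive maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Chakraborty and Yanev characterized the exponential distribution, among distributions on the positive half-line with a density analytic near zero, by an equidistribution condition for the maxima of samples of sizes $n-1$ and $n$, where $n\ge 2$ is fixed. We derive their theorem from one inequality for convolutions. The proof only requires the distribution function to be continuous and to have a finite right derivative at zero.
\end{abstract}

\section{Introduction}

Several identities between order statistics are known to characterize the exponential distribution. Arnold and Villase\~{n}or \cite{AV13} found a group of them for samples of size two and conjectured versions for larger samples. Chakraborty and Yanev \cite{CY13} settled one of these conjectures for densities analytic near zero. This note gives an elementary proof of their result.

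Fix $n\ge 2$, and let $X_1,\ldots,X_n$ be independent copies of a random variable $X$ with cumulative distribution function (cdf) $F$. The notation $X\sim\exp(\lambda)$ means that $F(x)=1-e^{-\lambda x}$ for $x\ge 0$. The condition in question is the equality in distribution
\begin{equation}\label{property}
\max\{X_1,\ldots,X_{n-1}\}+\frac{1}{n}X_n \stackrel{d}{=} \max\{X_1,\ldots,X_n\}.
\end{equation}

\vspace{0.3cm}{\bf Theorem}\ Suppose that $X$ is non-negative, $F$ is continuous, and the limit
\[
a:=\lim_{x\downarrow 0}\frac{F(x)}{x}
\]
exists and is finite. If (\ref{property}) holds, then $a>0$ and $X\sim\exp(a)$.

\vspace{0.3cm}This contains the theorem of \cite{CY13}. Indeed, if a non-negative $X$ has a density $f$ that is analytic near zero, then $F$ is continuous and $F(x)/x=x^{-1}\int_0^x f(y)\,dy$ tends to the finite limit $f(0+)$.

The proof in \cite{CY13} follows the method of \cite{AV13}: all derivatives of $f$ at zero are found by induction, with the help of combinatorial identities, and the Maclaurin series is then summed. The later results of Yanev and Chakraborty \cite{YC16}, Milo\v{s}evi\'c and Obradovi\'c \cite{MO16}, and Aleksi\'c et al.\ \cite{ADMO26} rest on the same method. Here we divide $F$ by an exponential cdf and locate the maximum or the minimum of the ratio. No series is needed, and $f(0)>0$ is not assumed. It was asked in \cite{YC16}, for an extension of (\ref{property}), whether analyticity can be weakened. The remark that ends Section~3 shows that the assumptions above suffice there too.

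Two general ideas behind the proof are borrowed. Comparing an unknown solution of a monotone equation with a one-parameter family of known solutions is the principle of the method of intensively monotone operators of Kakosyan, Klebanov, and Melamed \cite{KKM84}. Lin and Hu \cite{LH08} and Ahsanullah, Yanev, and Onica \cite{AYO11} applied that method, under analyticity assumptions, to order statistics of the logistic distribution. Taking the extreme value of the ratio of two positive solutions is a classical uniqueness argument for monotone homogeneous operators; see Krasnosel'skii \cite{K64} and Bushell \cite{B73}. No result from these works is used below.

\section{Preliminaries}

Let $A$ and $B$ be the continuous cdfs of two independent non-negative random variables. Conditioning on either variable shows that the cdf of their sum is
\begin{equation}\label{swap}
(A*B)(x)=\int_0^x A(x-y)\,dB(y)=\int_0^x B(x-y)\,dA(y), \qquad x>0.
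\end{equation}
The two summands in (\ref{property}) have cdfs $F^{n-1}(t)$ and $F(nt)$, so (\ref{property}) says that
\begin{equation}\label{equation}
F^n(x)=\int_0^x F^{n-1}(x-y)\,dF(ny), \qquad x>0.
\end{equation}
For every $\lambda>0$, the cdf $G(x)=1-e^{-\lambda x}$ satisfies the same equation, since the substitution $u=x-y$ gives
\begin{equation}\label{exponential}
\int_0^x G^{n-1}(x-y)\,dG(ny)
=e^{-n\lambda x}\int_0^x n\lambda e^{\lambda u}(e^{\lambda u}-1)^{n-1}\,du
=e^{-n\lambda x}(e^{\lambda x}-1)^n=G^n(x).
\end{equation}

\vspace{0.3cm}{\bf Lemma}\ Let $F$ be a continuous cdf with $F(0)=0$ that satisfies (\ref{equation}). Let $c>0$, $\lambda>0$, and $G(x)=1-e^{-\lambda x}$. If $F(t)\le cG(t)$ for all $t>0$, and $F(t)<cG(t)$ for all sufficiently small $t>0$, then $F(x)<cG(x)$ for all $x>0$. The same is true with these three inequalities between $F$ and $cG$ reversed.

\vspace{0.3cm}{\bf Proof}. Fix $x>0$. By (\ref{equation}), the bound $F^{n-1}\le c^{n-1}G^{n-1}$, and (\ref{swap}),
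\begin{equation}\label{first}
F^n(x)\le c^{n-1}\int_0^x G^{n-1}(x-y)\,dF(ny)
= c^{n-1}\int_0^x F(n(x-y))\,dG^{n-1}(y).
\end{equation}
The last integrand is at most $cG(n(x-y))$, and it is strictly smaller for all $y<x$ close enough to $x$. As $G^{n-1}$ has a positive density on $(0,x)$, it follows that
\[
F^n(x)<c^n\int_0^x G(n(x-y))\,dG^{n-1}(y)=c^nG^n(x),
\]
where the equality comes from (\ref{swap}) and (\ref{exponential}). Hence $F(x)<cG(x)$. Under the reversed assumptions, both displayed inequalities are reversed. This proves the lemma.

\section{Proof of the theorem}

For $\lambda>0$, consider the ratio
\[
R(x):=\frac{F(x)}{1-e^{-\lambda x}}, \qquad 0<x<\infty.
\]
With $R(0):=a/\lambda$ and $R(\infty):=1$, it is a continuous function on the compact interval $[0,\infty]$.

\vspace{0.2cm}(i) Let $\lambda>a$ and $c:=\max R$. Then $c\ge 1>R(0)$, so $R\le c$ everywhere and $R<c$ near zero. By the Lemma, $R(x)<c$ for all $0<x<\infty$. The maximum must therefore be attained at $\infty$. Thus $c=1$, and
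\begin{equation}\label{upper}
F(x)\le 1-e^{-\lambda x} \qquad \mbox{for all } x>0 \mbox{ and } \lambda>a.
\end{equation}
If $a$ were zero, letting $\lambda\downarrow 0$ would give $F\equiv 0$. Hence $a>0$, and in particular $F(x)>0$ for all $x>0$.

\vspace{0.2cm}(ii) Let $0<\lambda<a$ and $c:=\min R$. Since $R$ is positive on $[0,\infty]$, we have $0<c\le 1<R(0)$. By the reversed form of the Lemma, $R(x)>c$ for all $0<x<\infty$. Again $c=R(\infty)=1$, and
\begin{equation}\label{lower}
F(x)\ge 1-e^{-\lambda x} \qquad \mbox{for all } x>0 \mbox{ and } 0<\lambda<a.
\end{equation}

Letting $\lambda\downarrow a$ in (\ref{upper}) and $\lambda\uparrow a$ in (\ref{lower}), we obtain $F(x)=1-e^{-ax}$ for all $x>0$. The theorem is proved.

\vspace{0.5cm}{\bf Remark}\ The Theorem remains true, under the same assumptions on $X$ and $F$, if (\ref{property}) is replaced by the condition studied in \cite{YC16}: for one fixed $m$ with $1\le m\le n-1$,
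\[
\max\{X_1,\ldots,X_m\}+\frac{1}{m+1}X_{m+1}+\cdots+\frac{1}{n}X_n \stackrel{d}{=} \max\{X_1,\ldots,X_n\}.
\]
Since (\ref{property}) was used only to obtain (\ref{first}), it is enough to derive (\ref{first}) again. Put $F_j(t):=F(jt)$ and $G_j(t):=G(jt)$. Convolution is commutative and associative, and by (\ref{swap}) a bound $A\le kA'$ between cdfs gives $A*B\le k(A'*B)$. So if $F\le cG$, we may replace all factors but the last, one at a time, to get
\[
F^n=F^m*F_{m+1}*\cdots*F_n\le c^{n-1}\left(G^m*G_{m+1}*\cdots*G_{n-1}*F_n\right)=c^{n-1}\left(G^{n-1}*F_n\right).
\]
The last step uses $G^{j-1}*G_j=G^j$, which is (\ref{exponential}) with $j$ in place of $n$. This is (\ref{first}), and its reverse follows in the same way from $F\ge cG$.

\end{document}
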